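# RESTARTING HEAVY BALL IN EVERY DIMENSION: EXACT RATES FOR MOMENTUM RETENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study heavy ball when its update rule may change every $h$ steps and a fraction $r$ of the velocity survives each change. For scalar rules of spectral radius at most $s=e^{-\delta}$, the shortest stable interval was known up to $o(1/\delta)$ steps, with limiting retention $(3-\sqrt5)/2$. The problem with changing eigenvectors was left open. We solve it exactly. A closed formula gives the worst-case growth rate for every margin, interval and retention, in every dimension $d\ge2$. The optimal retention now tends to $1/3$, and near the stability boundary the optimal scalar design diverges. In all dimensions, including one, we locate the optimal interval with an error of $o(1)$ steps before rounding. We also prove that lengthening blocks preserves stability, and that for small $\delta$ arbitrary feedback control of the retention saves at most one step. All proofs are analytic.

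## 1 INTRODUCTION

When a preconditioner is refreshed or the curvature changes, the eigendirections of a momentum method usually move. Velocity accumulated in a flat direction can then enter a steep one. Our question is: *which restart intervals and retentions are stable when the eigenbasis may change at every restart?*

The closest work is Anonymous (2026), which treats scalar rules and rules sharing one eigenbasis. With $\varphi=(1+\sqrt5)/2$, its main theorem shows that the shortest interval stabilized by a constant retention satisfies

$$\delta h=\log(1/\delta)+\log\log(1/\delta)+\log(2/\varphi)+o(1),\tag{1}$$

and that the retention tends to $\varphi^{-2}$. That paper also solves full reset exactly and certifies three finite optima by computer. It explicitly excludes changing eigenvectors, noncommuting preconditioners and state-dependent retention. We adopt its rule class, its two extremal rules and its Cayley–Hamilton representation of powers.

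The underlying transient peak is studied by Polyak et al. (2018) and Danilova et al. (2020). Restart policies are analyzed by O'Donoghue & Candès (2015) and Le & Teel (2021), and Topollai et al. (2026) compute modewise factors for periodic full resets. Goujaud et al. (2025) and Pasechnyuk-Vilensky & Takáč (2026) use rotating trajectories to obtain worst cases for heavy ball on one nonlinear function, without restarts.

**Contributions.** Theorem 1 gives the exact growth rate under changing eigenbases. Theorem 2 determines the optimal interval in every dimension. Even for $d=1$, it reduces the uncertainty in (1) from $o(1/\delta)$ steps to $o(1)$ before rounding. Theorem 3 extends the lower bound from constant retention to all feedback policies, at a loss of at most one step.

## 2 MODEL AND SCOPE

One heavy-ball step acts on a scalar error and velocity $(e,v)$ by

$$A(a,\beta)=\begin{pmatrix}1-a&\beta\\-a&\beta\end{pmatrix}.$$

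For $0<s<1$, put $\delta=-\log s$ and

$$\mathcal A_s=\{A(a,\beta):\beta\ge0,\ \rho(A)\le s\},\qquad A_\pm=A\big((1\mp s)^2,s^2\big),$$

where $\rho$ denotes spectral radius. The rule $A_\pm$ has the double eigenvalue $\pm s$.

Now let $e,v\in\mathbb R^d$. A *block* of integer length $h\ge1$ and retention $r\in[0,1]$ is specified by an orthonormal basis $o_1,\dots,o_d$ and rules $A_1,\dots,A_d\in\mathcal A_s$. It multiplies $v$ by $r$ and then applies $A_i^h$ to each pair $(o_i\cdot e,\ o_i\cdot v)$. Both the basis and the rules may change between blocks. The worst-case growth per block is the joint spectral radius

$$\rho_d(s,h,r)=\lim_{n\to\infty}\ \sup_{B_1,\dots,B_n}\|B_n\cdots B_1\|^{1/n}.$$

We call $(h,r)$ *stable* if $\rho_d<1$, which is equivalent to uniform exponential decay of all block products. Clearly $\rho_d$ is nondecreasing in $d$. The case $d=1$ is the problem of Anonymous (2026).

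**What the model covers.** It includes heavy ball on switching quadratics with a common minimizer, whenever all modes lie in $\mathcal A_s$. It also includes a fixed quadratic with Hessian $H\succ0$ and update $v^+=\beta v-K\nabla f(x)$, where the symmetric preconditioner $K$ changes between blocks. Indeed, in the coordinates $H^{1/2}e,\ H^{1/2}v$, the step matrix $H^{1/2}KH^{1/2}$ is symmetric.

Our lower bounds use only $A_+$ and $A_-$. These are the modes of curvature $\mu$ and $L$ under the tuning of Polyak (1964), with $s=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. The results are therefore also sharp for that single tuning on switching Hessians $\mu I\preceq H\preceq LI$.

## 3 CHANGING EIGENBASES: AN EXACT GROWTH RATE

Define

$$\sigma=s(1-r),\qquad m=1+r+h(1-r),\qquad \Delta=4r-\sigma^2,$$

$$T=\begin{cases}m+h\sigma,&h\Delta\le\sigma m,\\[2pt] 2\sqrt{r\,(h^2+m^2/\Delta)},&h\Delta>\sigma m,\end{cases}\qquad \Lambda=\frac{T+\sqrt{T^2-4r}}2.\tag{2}$$

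**Theorem 1 (Exact rate).** *For all $d\ge2$, $s\in(0,1)$, $h\ge1$ and $r\in[0,1]$,*

$$\rho_d(s,h,r)=s^h\Lambda .$$

*In particular, $(h,r)$ is stable if and only if*

$$s^hT<1+rs^{2h}.\tag{3}$$

**Why the two bounds meet.** In suitable coordinates, the $h$th power of every rule is dominated entrywise by a convex combination of two shears, which represent $A_+^h$ and $A_-^h$. We construct a quadratic norm that respects this domination. On the second branch of (2), its square is

$$\|e\|^2+\sigma\,e\cdot y+r\|y\|^2,\qquad y=s(e-v).$$

This expression does not depend on the basis, so the resulting upper bound holds in every dimension.

On the first branch, repeating $A_-$ attains the bound. On the second, one block sends a particular planar state to $s^h\Lambda$ times an isometric copy of itself. Moving the basis along with the state repeats that gain indefinitely. Appendix A contains the proof.

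**Relation to quadratic certificates.** Quadratic norms generally overestimate a joint spectral radius (Blondel et al., 2005). Our planar state is a dual certificate of the kind that arises in common quadratic Lyapunov theory for two systems (Mason & Shorten, 2004). Freedom to change the basis turns this certificate into a trajectory. Kharitenko & Scherer (2024) prove a related exactness phenomenon for multiplier tests when all dimensions are allowed.

**Corollary 1 (Longer blocks remain stable).** *Let $d\ge1$ and let $(h,r)$ be stable. There are $C<\infty$ and $\gamma<1$ such that every product of $n$ blocks with retention $r$ and arbitrary lengths at least $h$ has norm at most $C\gamma^n$.*

Thus (3) is also an exact minimum dwell-time criterion. The three scalar designs of Anonymous (2026), each certified at one block length, remain valid for all longer and unequal lengths.

## 4 CONSTANT RETENTION: THE OPTIMAL INTERVAL

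Let $h_d(s)$ be the least $h$ for which some $r\in[0,1]$ is stable in dimension $d$. Put

$$(c_d,\ell_d)=\begin{cases}\big(\varphi/2,\ (3\sqrt5-5)/20\big),&d=1,\\[2pt] \big(1/\sqrt2,\ 1/6\big),&d\ge2.\end{cases}$$

For small $\delta$, let $\bar h_d$ be the larger real solution of $\bar h\,s^{\bar h}=c_d$.

**Theorem 2 (Optimal interval to a vanishing fraction of a step).** *For every $d\ge1$, as $\delta\downarrow0$,*

$$h_d(s)=\left\lceil \bar h_d-\ell_d+O\!\left(\frac1{\log(1/\delta)}\right)\right\rceil .\tag{4}$$

*For $d\ge2$, any retentions that are stable at $h_d(s)$ tend to $1/3$, and*

$$\delta h_d(s)=\log(1/\delta)+\log\log(1/\delta)+\tfrac12\log2+o(1).\tag{5}$$

Appendix B proves the theorem.

**The cost of changing the basis.** By (1) and (5), noncommutativity costs $[\log(\varphi/\sqrt2)+o(1)]/\delta$ additional steps. If an optimal scalar design is used in dimension two, its worst-case growth per block tends to $2/\sqrt3>1$.

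**A finite-margin design rule.** For $r=1/3$ and $h\ge2$, the second branch of (2) applies, and (3) becomes

$$\frac43\,s^{2h}\left[h^2+\frac{(h+2)^2}{3-s^2}\right]<\left(1+\frac{s^{2h}}3\right)^2 .\tag{6}$$

Table 1: Evaluations of (2) and (6). The scalar designs and full-reset intervals are from Anonymous (2026). Growth rates are rounded, and no proof relies on this table.

| $1-s$ | Scalar optimum $(h,r)$ | Its rate for $d\ge2$ | Least stable $h$ at $r=1/3$, $d\ge2$ | Full reset |
|---|---|---|---|---|
| 0.05 | (93, 0.3727) | 1.12 | 96 | 104 |
| 0.02 | (292, 0.378) | 1.14 | 300 | 320 |
| 0.01 | (669, 0.38) | 1.15 | 684 | 724 |

**The scalar class reduces to two rules.** Anonymous (2026) shows that $A_\pm$ govern the scalar problem in a scaling limit. The reduction is in fact exact.

**Proposition 1.** *For all $s,h,r$, the rate $\rho_1(s,h,r)$ is unchanged when $\mathcal A_s$ is replaced by $\{A_+,A_-\}$. However, for every $h$ there is an unstable scalar design for which both repeating $A_-$ and alternating $A_+,A_-$ are stable.*

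The two necessary tests of that paper are therefore not sufficient in general. Longer extremal products are a known feature of pairs of $2\times2$ matrices (Laskawiec, 2024). The proof is in Appendix B.1.

## 5 FEEDBACK RETENTION AND ITS LIMITS

A *feedback policy* chooses $r\in[0,1]$ at each boundary as an arbitrary function of the current state and the entire history. The next basis and rules are chosen afterwards. Let $h_d^{\rm fb}(s)$ be the least common block length for which some policy keeps every trajectory bounded.

**Theorem 3 (Feedback saves at most one step).** *There is $s_0<1$ such that, for all $s\in(s_0,1)$ and all $d\ge1$,*

$$h_d(s)-1\le h_d^{\rm fb}(s)\le h_d(s).$$

**Why observing the state does not help.** In the coordinates of Appendix A, retention is a column-stochastic matrix. It redistributes amplitude between two components, one amplified by $A_+$ and the other by $A_-$. In the plane, turning the eigenbasis by $45^\circ$ amplifies both almost equally, whatever the retention. On the line, the next rule can be chosen to amplify the component that the policy has favored. Appendix C makes both arguments quantitative.

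## 6 DISCUSSION

The golden-ratio design depends on a shared eigenbasis. Without one, the worst case already occurs in the plane, has a closed form, and leads to retention $1/3$.

Theorem 1, Corollary 1 and the reduction to two rules hold at every margin. Theorems 2 and 3 concern small margins, and we have not computed $s_0$. All results assume exact gradients, linear dynamics within each block and one retention factor for all coordinates. Resets that also move the position are outside the model.

## A PROOF OF THE EXACT RATE

Absolute values and the signs $\le,\ge$ between matrices are entrywise. We use the standard fact that $|X|\le Y$ implies $\rho(X)\le\rho(Y)$.

### A.1 Two coordinate systems

Put $y=s(e-v)$. Let $\lambda_1,\lambda_2$ be the eigenvalues of $A/s$, and let $b=\lambda_1\lambda_2=\beta/s^2\in[0,1]$. In the coordinates $(e,y)$, the rule $A$ becomes $sC$ and retention becomes $J$, where

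$$C=\begin{pmatrix}\lambda_1+\lambda_2&-b\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}1&0\\\sigma&r\end{pmatrix}.$$

With $u_0=0$ and $u_k=\sum_{j=0}^{k-1}\lambda_1^{k-1-j}\lambda_2^j$, induction gives

$$C^h=\begin{pmatrix}u_{h+1}&-bu_h\\u_h&-bu_{h-1}\end{pmatrix}.\tag{7}$$

The scalar block of $A_\pm$ is therefore $(\pm s)^hM_\pm$, where

$$M_\pm=M_0\pm M_1,\qquad M_0=\begin{pmatrix}h+1&0\\(1-h)\sigma&(1-h)r\end{pmatrix},\qquad M_1=h\begin{pmatrix}-\sigma&-r\\1&0\end{pmatrix}.\tag{8}$$

These matrices satisfy $\operatorname{tr}M_\pm=m\mp h\sigma$ and $\det M_\pm=r$.

The second coordinate system is $\xi=e+y$, $\zeta=e-y$. A hat marks a matrix written in these coordinates. Then $\widehat M_\pm=U_\pm\widehat J$, with

$$U_+=\begin{pmatrix}1&2h\\0&1\end{pmatrix},\quad U_-=\begin{pmatrix}1&0\\2h&1\end{pmatrix},\quad \widehat J=(j_{ik})=\frac12\begin{pmatrix}1+\sigma+r&1+\sigma-r\\1-\sigma-r&1-\sigma+r\end{pmatrix}.\tag{9}$$

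The matrix $\widehat J$ is nonnegative, and each of its columns sums to one.

### A.2 Domination of the whole class

**Lemma 1.** *For every $A\in\mathcal A_s$ and $h\ge1$, there is $t\in[0,1]$ such that $|\widehat C^h|\le tU_++(1-t)U_-$.*

*Proof.* Write $F=\widehat C^h$. By (7),

$$F_{11},F_{22}=\tfrac12\big[\lambda_1^h+\lambda_2^h\pm(1-b)u_h\big],\qquad F_{12},F_{21}=\tfrac12\big[u_{h+1}+bu_{h-1}\pm(1+b)u_h\big].$$

The $u_k$ are real and $|u_k|\le k$. Hence

$$|F_{12}|+|F_{21}|=\max\{|u_{h+1}+bu_{h-1}|,\ (1+b)|u_h|\}\le2h.$$

Since $b=|\lambda_1||\lambda_2|$, we have $1-b\le(1-|\lambda_1|)+(1-|\lambda_2|)$. Also $|u_h|\le\sum_{j<h}|\lambda_i|^j$ for each $i=1,2$. Consequently

$$(1-b)|u_h|\le(1-|\lambda_1|^h)+(1-|\lambda_2|^h),$$

which gives $|F_{11}|,|F_{22}|\le1$. Take $t=|F_{12}|/(2h)$. ∎

### A.3 A quadratic norm for the two extremal blocks

Assume $r>0$. Put $g=h+1+(h-1)r=m+2(h-1)r$ and

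$$\omega_0(q)=gq-(h-1)\sigma r,\qquad \omega_1(q)=h(2r-\sigma q).$$

The strictly increasing function $\omega_0-\omega_1$ vanishes at

$$q_0=\frac{r\,[2h+(h-1)\sigma]}{g+h\sigma}>0 .$$

We have $\omega_0(\sigma/2)=\sigma m/2$ and $\omega_1(\sigma/2)=h\Delta/2$. Thus the second branch of (2) is exactly the case $\sigma/2<q_0$. Fix

$$q=\min\{\sigma/2,\ q_0\},\qquad V(e,y)=e^2+2qey+ry^2,\qquad D=r-q^2 .$$

The inequality $(h-1)\sigma^2<2g$ gives $\sigma q_0<2r$. Hence $q^2\le\sigma q_0/2<r$, and $V$ is positive definite. Let $\|\cdot\|_V$ be the operator norm induced by $\sqrt V$.

**Lemma 2.** *We have $\|M_+\|_V\le\|M_-\|_V=\Lambda$.*

*Proof.* The matrix

$$R=D^{-1/2}\begin{pmatrix}q&r\\-1&-q\end{pmatrix}$$

is skew-adjoint for $V$ and satisfies $R^2=-I$. Identify $(\mathbb R^2,\sqrt V)$ isometrically with $\mathbb C$ so that $R$ is multiplication by $i$.

Every real-linear map has the form $Mz=\chi z+\psi\bar z$. Its norm is $|\chi|+|\psi|$, its determinant is $|\chi|^2-|\psi|^2$, and $2\chi=\operatorname{tr}M-i\operatorname{tr}(MR)$. For the matrices (8), this gives

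$$2\chi_\pm=m\mp h\sigma-i\,\frac{\omega_0(q)\pm\omega_1(q)}{\sqrt D},\qquad \|M_\pm\|_V=|\chi_\pm|+\sqrt{|\chi_\pm|^2-r}.\tag{10}$$

Expanding and using $g-m=2(h-1)r$, we obtain

$$|\chi_-|^2-|\chi_+|^2=mh\sigma-\frac{\omega_0\omega_1}{D}=\frac{hr\,(\sigma-2q)\,[g-(h-1)\sigma q]}{D}\ge0.\tag{11}$$

It remains to show that $2|\chi_-|=T$. On the first branch, $q=q_0$, so $2\chi_-=m+h\sigma$. On the second, $q=\sigma/2$ and $D=\Delta/4$, so

$$4|\chi_-|^2=(m+h\sigma)^2+\frac{(\sigma m-h\Delta)^2}{\Delta}=(\Delta+\sigma^2)\left(h^2+\frac{m^2}\Delta\right)=T^2.\qquad∎$$

### A.4 The upper bound in every dimension

Let $r>0$. Let $P$ be the matrix of $V$ in the coordinates $(\xi,\zeta)$, and put $\Sigma=\widehat JP^{-1}\widehat J^{\,T}$. Both matrices are positive definite. Their off-diagonal entries are

$$P_{12}=\frac{1-r}4,\qquad \Sigma_{12}=\frac{r\,(1-r-\sigma^2+2\sigma q)}{D}.$$

Because $\sigma^2\le1-r$ and $q\ge0$, both matrices are entrywise nonnegative. Hence $|F|\le G$ implies

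$$\|F\widehat J\|_V^2=\rho(\Sigma F^TPF)\le\rho(\Sigma G^TPG)=\|G\widehat J\|_V^2 .$$

Take $G=tU_++(1-t)U_-$ from Lemma 1. By the triangle inequality and Lemma 2, every scalar block has $V$-norm at most $s^h\Lambda$.

In dimension $d$, every orthonormal basis satisfies

$$\sum_iV(o_i\cdot e,\ o_i\cdot y)=\|e\|^2+2q\,e\cdot y+r\|y\|^2 .$$

Each block multiplies this positive definite form by at most $(s^h\Lambda)^2$. Therefore $\rho_d\le s^h\Lambda$.

If $r=0$, each scalar state after retention is $(\xi,\zeta)=(1+s,1-s)e$. Lemma 1 bounds the outgoing state by

$$\max\{|e'|,|y'|\}=\tfrac12(|\xi'|+|\zeta'|)\le s^h[1+h(1+s)]\,|e|=s^h\Lambda|e|.$$

Summing squares over the basis again gives $\rho_d\le s^h\Lambda$.

### A.5 A planar trajectory attaining the bound

On the first branch, $M_-$ has trace $T$ and determinant $r$. Thus $\rho(M_-)=\Lambda$, and repeating $A_-$ attains the bound.

On the second branch, $r>0$ and $q=\sigma/2$. Substitution gives

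$$V(-\sigma e-ry,\ e)=rV(e,y).$$

So $M_1$ is a similarity with positive determinant, which means that it is complex-linear. The maps $M_\pm z=\chi_\pm z+\psi\bar z$ therefore share the same $\psi$. By (11), $|\chi_+|=|\chi_-|$. By (10) and $h\Delta>\sigma m\ge0$, the imaginary parts of $\chi_\pm$ have strictly opposite signs.

Write $\chi_\pm=|\chi_\pm|\theta_\pm$ and $\psi=|\psi|\vartheta$, with $|\theta_\pm|=|\vartheta|=1$. Choose weights $w_\pm>0$ such that $w_+\theta_++w_-\theta_-$ is real. Then choose $z_\pm$ with

$$z_\pm^2=w_\pm\vartheta\,\overline{\theta_\pm}.$$

This choice gives $\psi\overline{z_\pm}=|\psi|\theta_\pm z_\pm$, so $M_\pm z_\pm=\Lambda\theta_\pm z_\pm$. It follows that

$$\sum_\pm|M_\pm z_\pm|^2=\Lambda^2\sum_\pm|z_\pm|^2,\qquad \sum_\pm(M_\pm z_\pm)^2=\Lambda^2\vartheta\sum_\pm w_\pm\theta_\pm=\Lambda^2\sum_\pm z_\pm^2.\tag{12}$$

Now view $z_\pm$ as real columns in the coordinates $(e,y)$, and set

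$$Z=[\,z_+\ \ z_-\,],\qquad Z'=[\,M_+z_+\ \ (-1)^hM_-z_-\,].$$

The real matrix $zz^T$ is a real-linear function of $(|z|^2,z^2)$. Hence (12) says that $Z'Z'^T=\Lambda^2ZZ^T$. By polar decomposition, $Z'=\Lambda ZO$ for some orthogonal matrix $O$.

Take the rows of $Z$ as the initial vectors $e,y\in\mathbb R^2$. The block using $A_+$ and $A_-$ on the two coordinate axes maps $Z$ to $s^h\Lambda ZO$. The family of blocks is invariant under orthogonal changes of basis. Therefore, for each $n$, some block maps $ZO^n$ to $s^h\Lambda ZO^{n+1}$.

The resulting trajectory is $(s^h\Lambda)^nZO^n$, with $Z\ne0$. Thus $\rho_d\ge\rho_2\ge s^h\Lambda$.

Finally, $t\mapsto t+r/t$ is strictly increasing for positive $t\ge\sqrt r$ and equals $T$ at $t=\Lambda$. So $\Lambda<s^{-h}$ is equivalent to (3). This proves Theorem 1. ∎

### A.6 Proof of Corollary 1

Each power of $M_0=(M_++M_-)/2$ is an average of products of $M_\pm$. Hence

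$$1>\rho_d\ge\rho_1\ge s^h\rho(M_0)=s^h(h+1).$$

Bernoulli's inequality gives $(h+1)\,[h/(h+1)]^h\ge1$, so $s<h/(h+1)$. For all $k\ge h$, it follows that $s^k\le s^h$ and $ks^k\le hs^h$. Lemma 1, applied at length $k$, now yields

$$|s^k\widehat C^k|\le s^h\,[tU_++(1-t)U_-],$$

where $U_\pm$ are the shears for length $h$.

For $d\ge2$, Section A.4 uses only this domination, so its bound holds for all these blocks. For $d=1$, since $\widehat J\ge0$, every product of $n$ such blocks is dominated entrywise by a convex combination of length-$n$ products of $s^h\widehat M_\pm$. Those products decay uniformly and exponentially by hypothesis. ∎

## B PROOFS FOR THE OPTIMAL INTERVAL

### B.1 Proof of Proposition 1

Lemma 1 and $\widehat J\ge0$ show that every product of $n$ scalar blocks is dominated by a convex combination of length-$n$ products of $s^h\widehat M_\pm$. Taking $\ell^1$ operator norms proves the reduction to two rules.

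For the second claim, fix $h$ and write $t_\pm=\operatorname{tr}M_\pm$. By (8),

$$\operatorname{tr}(M_+M_-)-\operatorname{tr}(M_-^2)=2h\,(2hr-\sigma t_-).$$

For $s\in(0,1]$, the right side increases strictly in $r$, from a negative value at $0$ to a positive value at $1$. Choose $r\in(0,1)$ to be its zero, which depends continuously on $s$. Equality of traces and determinants gives $\rho(M_+M_-)=\rho(M_-)^2$. The identity $M_-^2=t_-M_--rI$ then gives

$$\operatorname{tr}(M_+M_-^2)-\operatorname{tr}(M_-^3)=r(t_--t_+)=2rh\sigma>0 .$$

Both products have determinant $r^3$. Since $t_->1+r$, the eigenvalues of $M_-$ are positive and $\rho(M_-)>1$. Therefore $\rho(M_+M_-^2)>\rho(M_-)^3$.

Along this curve, $s^h\rho(M_-)$ tends to zero as $s\downarrow0$ and exceeds one at $s=1$. Take $s$ slightly below the first value at which it equals one. Repetition and alternation are then stable, while the three-block product is unstable by continuity. ∎

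### B.2 Optimizing the retention

**Lemma 3.** *As $\delta\to0$ and $h\to\infty$, at any relative speed,*

$$\inf_{r\in[0,1]}\rho_d(s,h,r)=\frac{hs^h}{c_d}\left[1-\ell_d\delta+O(\delta^2+h^{-1})\right].$$

*Proof for $d\ge2$.* Put $\varepsilon=1/h$ and $\nu=m/h=1-r+\varepsilon(1+r)$. Then $T/h$ equals

$$\tau(s,\varepsilon,r)=\begin{cases}\nu+\sigma,&\Delta\le\sigma\nu,\\ 2\sqrt{r(1+\nu^2/\Delta)},&\Delta\ge\sigma\nu.\end{cases}$$

Consider this function on $[1/2,1]\times[0,1]^2$. In the second region $\Delta>0$, because $\sigma\nu>0$ for $r<1$ and $\Delta=4$ for $r=1$. The two expressions agree when $\Delta=\sigma\nu$. Thus $\tau$ is continuous.

At $(s,\varepsilon)=(1,0)$, the first region is $r\le2-\sqrt3$. There $\tau=2(1-r)\ge2(\sqrt3-1)>\sqrt2$. In the second region,

$$\tau(1,0,r)^2=\frac{16}{8-(3-1/r)^2}.\tag{13}$$

The unique global minimum is therefore $\sqrt2$, attained at $r=1/3$. Near $(1,0,1/3)$, the formula for $\tau$ is smooth and $\partial_r^2\tau>0$.

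By compactness, the minimizers for nearby $(s,\varepsilon)$ lie near $1/3$. The implicit function theorem shows that the minimum value is smooth in $(s,\varepsilon)$. Its first derivatives at $(1,0)$ are those of $\tau$ with $r=1/3$ held fixed. Since

$$\tau(s,0,1/3)^2=\frac43\left(1+\frac1{3-s^2}\right),$$

we have $\partial_s\log\tau=1/6$ at that point. Hence $\min_r\tau=\sqrt2\,[1-\delta/6+O(\delta^2+\varepsilon)]$. The claim follows from Theorem 1 and $0\le T-\Lambda\le2/T$.

*Proof for $d=1$.* We refine the weighted $\ell^1$ argument of Anonymous (2026) by keeping its dependence on $s$. By (9),

$$(\widehat M_-)_{22}\ge2hj_{12},\qquad(\widehat M_+\widehat M_-)_{11}\ge4h^2j_{11}j_{22}.$$

These matrices are nonnegative, so

$$\rho_1\ge hs^h\max\{2j_{12},\ 2\sqrt{j_{11}j_{22}}\}.$$

Here $2j_{12}=(1+s)(1-r)$ decreases in $r$, while $4j_{11}j_{22}=(1+r)^2-s^2(1-r)^2$ increases. The two terms of the maximum cross once in $(0,1)$. Their common value $\Gamma(s)$ is the positive root of

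$$s\Gamma^2+2\Gamma=2(1+s).$$

At the crossing, use the norm $|\xi|+w|\zeta|$ with $w=j_{12}/j_{11}$. The matrices

$$\widehat M_+-\widehat J=2h\begin{pmatrix}j_{21}&j_{22}\\0&0\end{pmatrix},\qquad \widehat M_--\widehat J=2h\begin{pmatrix}0&0\\j_{11}&j_{12}\end{pmatrix}$$

both have norm $2hj_{12}=h\Gamma$, because $j_{21}\le j_{12}$ and $j_{11}j_{22}=j_{12}^2$. The norm of $\widehat J$ stays bounded, since $w\to1/\varphi$ as $s\uparrow1$. Proposition 1 now gives

$$\inf_r\rho_1=s^h[h\Gamma(s)+O(1)].$$

Finally, $\Gamma(1)=2/\varphi$, and implicit differentiation gives $\Gamma'(1)/\Gamma(1)=(3\sqrt5-5)/20$. ∎

### B.3 Proof of Theorem 2

Write $\bar h=\bar h_d$. Since $\bar h\ge1/\delta$ and $e^{\delta\bar h}=\bar h/c_d$, we have $\delta\bar h\ge\log(1/\delta)$. For integers $h$ with $|h-\bar h|\le3$, Lemma 3 gives

$$\log\inf_r\rho_d=-\delta\,(h-\bar h+\ell_d)+O(\delta^2+1/\bar h)=-\delta\left[h-\bar h+\ell_d+O\!\left(\frac1{\log(1/\delta)}\right)\right].$$

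A stable retention exists exactly when this quantity is negative. By Corollary 1, the set of feasible intervals is upward closed. This proves (4).

Taking logarithms in the equation for $\bar h$ gives

$$\delta\bar h=\log(1/\delta)+\log(\delta\bar h)-\log c_d .$$

Hence $\delta\bar h\sim\log(1/\delta)$, and substituting this back proves (5).

Equation (4) also gives $h_ds^{h_d}\to c_d$. If $d\ge2$ and $(h_d,r_s)$ is stable, then $\limsup\tau(s,1/h_d,r_s)\le\sqrt2$. Continuity of $\tau$ and uniqueness of its minimizer at $(1,0)$ force $r_s\to1/3$. ∎

For an optimal scalar design, $hs^h\to\varphi/2$ and $r\to\varphi^{-2}$. By (13), its rate in dimension two tends to $(\varphi/2)\,\tau(1,0,\varphi^{-2})=2/\sqrt3$, as stated in Section 4.

## C PROOF OF THE FEEDBACK BOUND

### C.1 A scalar adversary

We show that against any policy, a norm of the state can be forced to grow in every block by a factor of at least

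$$s^h\,h(1+s)/\varphi.\tag{14}$$

Start from $(\xi,\zeta)=(1,0)$ and use only $A_\pm$. Then $\xi$ and $\zeta$ remain nonnegative up to a common sign. By (9),

$$\widehat J\ge\frac{1+s}2\begin{pmatrix}1&1-r\\0&r\end{pmatrix}.$$

Let $\Psi=\max\{\varphi|\xi|,|\zeta|\}$ and $K=s^hh(1+s)$. There are three cases.

- If $\Psi=\varphi|\xi|$, choose $A_-$. Then $|\zeta'|\ge K|\xi|=K\Psi/\varphi$.
- If $\Psi=|\zeta|$ and $r\le\varphi^{-2}$, choose $A_-$. Then $|\zeta'|\ge K(1-r)|\zeta|\ge K\Psi/\varphi$.
- If $\Psi=|\zeta|$ and $r>\varphi^{-2}$, choose $A_+$. Then $\varphi|\xi'|\ge K\varphi r|\zeta|\ge K\Psi/\varphi$.

This proves (14). The same adversary works in one coordinate of any dimension.

### C.2 A planar adversary

Let $s\ge0.9$ and $h\ge24$. In dimension two, we force growth per block by a factor of at least

$$s^h(\sqrt2\,sh-6).\tag{15}$$

Here $\xi,\zeta\in\mathbb R^2$. We maintain an orthonormal basis $o_1,o_2$ such that

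$$X=o_1\cdot\xi\ge0,\quad Y=o_2\cdot\zeta\ge0,\quad S=X+Y>0,\quad N=|o_2\cdot\xi|+|o_1\cdot\zeta|\le2S/h.\tag{16}$$

Initially take $\xi=o_1$ and $\zeta=0$. In the next block, use $A_+$ along $o_1'=(o_2-o_1)/\sqrt2$ and $A_-$ along $o_2'=(o_1+o_2)/\sqrt2$.

Let $(\tilde\xi,\tilde\zeta)$ be the state after any retention. Since $\widehat J$ is column-stochastic, it does not increase $\|\xi\|+\|\zeta\|$. In particular, $\|\tilde\xi\|+\|\tilde\zeta\|\le S+N\le2S$.

Split the incoming state into $(Xo_1,Yo_2)$ and a remainder, whose size in this norm is $N$. Using $j_{11}-j_{21}=\sigma+r\ge s$ and $j_{12}+j_{22}=1$, we get

$$o_1'\cdot\tilde\zeta+o_2'\cdot\tilde\xi\ \ge\ \frac{(j_{11}-j_{21})X+(j_{12}+j_{22})Y}{\sqrt2}-N\ \ge\ \frac{sS}{\sqrt2}-N .$$

Apply the two shears, and change the signs of the new basis vectors if needed to make $X',Y'\ge0$. Then

$$s^{-h}S'=|o_1'\cdot(\tilde\xi+2h\tilde\zeta)|+|o_2'\cdot(\tilde\zeta+2h\tilde\xi)|\ge2h\left(\frac{sS}{\sqrt2}-N\right)-2S\ge(\sqrt2\,sh-6)S,$$

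$$s^{-h}N'=|o_2'\cdot\tilde\xi|+|o_1'\cdot\tilde\zeta|\le2S .$$

Our assumptions give $\sqrt2\,sh-6\ge h$, so $N'\le2S'/h$. Thus (16) persists, and $S$ is multiplied by at least (15) in every block. Since $S\le\|\xi\|+\|\zeta\|$, the trajectory is unbounded whenever (15) exceeds one.

### C.3 Proof of Theorem 3

Constant retention is a feedback policy, so $h_d^{\rm fb}\le h_d$.

Let $s$ be close to one. For each $h<24$, the factor (14) exceeds one, so no policy succeeds. For $h\ge24$, use (14) if $d=1$ and (15) if $d\ge2$. In either case, the forced growth factor is at least

$$G(h)=s^{h+1}(h-5)/c_d .$$

The function $\log G$ is concave on $(5,\infty)$, and $G(24)>1$. Moreover,

$$\log G(\bar h_d-1-\ell_d/2)=\delta\ell_d/2+O(1/\bar h_d)>0$$

for small $\delta$, because $\ell_d>0$ and $\delta\bar h_d\to\infty$. By concavity, $G>1$ between these two points. Hence

$$h_d^{\rm fb}>\bar h_d-1-\ell_d/2 .$$

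Theorem 2 gives $h_d<\bar h_d+1-\ell_d/2$ for small $\delta$. The integer $h_d-h_d^{\rm fb}$ is therefore less than two. All estimates depend only on whether $d=1$ or $d\ge2$, so one $s_0$ serves every dimension. ∎
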